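# Thresholded Linear Bandits with Any Number of Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In thresholded linear bandits (Mehta et al., 2023), arms in $[0,1]^d$ have a known linear cost, and the expected revenue jumps once, when an unknown linear utility crosses a threshold. We let the revenue be an arbitrary unknown nondecreasing function of the utility. This link may be a step function with $k$ jumps or, for $k=\infty$, any mixture of jumps and continuous growth. We prove that for all $d$, $k$ and $T$, the minimax regret is, up to logarithmic factors,
$$\min\Big\{T,\ \min\{k,\sqrt d\}\sqrt{dT}+\min\{\sqrt{kT},\,T^{2/3}\}\Big\}.$$
The regret thus grows linearly with the first $\sqrt d$ jumps and then stays constant until there are $d^2$ of them. For arbitrary links the rate is $d\sqrt T+T^{2/3}$, so the leading term does not depend on the dimension. One algorithm, Ladder, attains the rate without knowing $k$ and without any smoothness, margin or conditioning assumption. We also show that a common utility direction matters: a union of two halfspaces forces linear regret for exponentially many rounds.

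## 1 INTRODUCTION

Linear and generalized linear bandits describe rewards that respond smoothly to a linear score. Mehta et al. (2023) introduced the opposite extreme, in which the response is a single jump and raising the score costs money. They obtained $\tilde O(d^{1.5}\sqrt T)$ regret under regularity conditions. They left three directions open: the dependence on $d$, models that combine a generalized linear response with discontinuities, and unions of halfspaces. Their vending example suggests a model that contains both extremes.

**Vending with Many Outside Options** A vendor sells a good at a fixed price and chooses its features $a\in[0,1]^d$ at cost $\langle v,a\rangle$. Consumers value the good at $\langle\theta^*,a\rangle$ and buy it if this is at least the value of their outside option. If the outside options have distribution function $f$, a sale occurs with probability $f(\langle\theta^*,a\rangle)$. One competing product gives the original model, and $k$ competing products give $k$ jumps. Personal circumstances, such as the distance to a competitor, add a continuous part. The vendor knows neither $\theta^*$ nor $f$. How much profit must be lost in learning them?

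A natural guess is that the two difficulties multiply. Many revenue levels may be almost equally profitable, and finding the cheapest way to reach each one is a $d$-dimensional problem. We show that the difficulties add. Up to logarithmic factors, the minimax regret is
$$\Psi(d,k,T):=\min\Big\{T,\ \min\{k,\sqrt d\}\sqrt{dT}+\min\{\sqrt{kT},T^{2/3}\}\Big\}.$$
For $T\ge d^6$ this has four regimes.

| Number of jumps | $k\le\sqrt d$ | $\sqrt d\le k\le d^2$ | $d^2\le k\le T^{1/3}$ | $T^{1/3}\le k\le\infty$ |
|---|---|---|---|---|
| Minimax regret | $k\sqrt{dT}$ | $d\sqrt T$ | $\sqrt{kT}$ | $T^{2/3}$ |

To see where the rate comes from, suppose that we hold an $\varepsilon$-optimal arm and want to halve its suboptimality. About $d$ yes-or-no questions about the utility suffice. A jump of height $\varepsilon/k$ answers such questions exactly. A suitably steep rise of height $\varepsilon/\sqrt d$ answers them accurately enough. One revenue level therefore costs regret $d\min\{k^2,d\}/\varepsilon$. An exchange argument then lets the competing levels divide the coordinates among themselves, so this price is paid only polylogarithmically many times.

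Our contributions are the following:

- We give an algorithm, Ladder, with regret $\tilde O(\Psi)$ for every monotone link. It needs only $v$ and $T$.
- We prove an $\Omega(\Psi)$ lower bound for all $d$, $k$ and $T$.
- We show that for unions of two halfspaces, no bound of the form $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is possible.

Section 2 defines the problem, and Section 3 states the lower bounds. Sections 4 and 5 develop the algorithm, first for one revenue level and then for many. Section 6 discusses what remains open. The appendices contain the deferred proofs.

## 2 PROBLEM SETTING

In each round $t\le T$, Learner pulls an arm $a_t\in[0,1]^d$, pays $c(a_t)$, and observes a Bernoulli revenue $Y_t$ with conditional mean $\mu(a_t)$, where
$$c(a)=\langle v,a\rangle,\qquad u(a)=\langle\theta^*,a\rangle,\qquad \mu(a)=f(u(a)).$$
The cost vector $v\in(0,\infty)^d$ is known. The vector $\theta^*\in[0,\infty)^d$ and the nondecreasing, right-continuous link $f:[0,\infty)\to[0,1]$ are unknown. For an integer $k\ge1$, let $\mathcal F_k$ be the set of links that take at most $k+1$ values, and let $\mathcal F_\infty$ be the set of all links. The model of Mehta et al. (2023) corresponds to $\mathcal F_1$.

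By upper semicontinuity, $\mu-c$ has a maximizer $a^*$, with value $\mathrm{OPT}\in[0,1]$. Define
$$\mathrm{gap}(a)=\mathrm{OPT}-\mu(a)+c(a),\qquad \mathcal R_T=\mathsf E\sum_{t=1}^T\mathrm{gap}(a_t).$$
The regret of a subroutine is the sum of the gaps of its pulls. Since $c(a^*)\le1$, our algorithm stays in $Q_0=\prod_j[0,\min\{1,1/v_j\}]$, where costs are at most $d$. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and set
$$\phi(n)=n\min\{k^2,n\}.$$

One structural fact drives the algorithm: any arm can be made comparable with a nearly cost-minimal arm at little expense, without knowing $\theta^*$.

Let $Q$ be an axis-parallel box. Call $x\in Q$ *$\lambda$-efficient in $Q$* if every $a\in Q$ with $u(a)\ge u(x)$ has $c(a)\ge c(x)-\lambda$. Every arm $x$ is $\mathrm{gap}(x)$-efficient. For $z\in Q$, consider the broken line from $z\wedge x$ through $x$ to $z\vee x$. Let $\mathrm{Slide}_{x,\lambda}(z)$ be its point of cost $\min\{c(z)+\lambda,\ c(z\vee x)\}$.

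**Proposition 1.** *The arm $\mathrm{Slide}_{x,\lambda}(z)$ lies in $Q$, is coordinatewise comparable with $x$, and has cost in $[c(z),c(z)+\lambda]$. If $x$ is $\lambda$-efficient in $Q$, then this arm has utility at least $u(z)$.*

*Proof.* Only the last claim needs an argument. Some point $z'$ of the line has $u(z')=u(z)$. Each $z'_j$ lies between $z_j$ and $x_j$, so $x+z-z'\in Q$. This arm has utility $u(x)$, and efficiency gives $c(z')\le c(z)+\lambda$. Cost increases strictly along the line, so $\mathrm{Slide}_{x,\lambda}(z)\ge z'$. □

**Related Work** The closest work is Mehta et al. (2023). Their multi-dimensional analysis assumes a known lower bound on the nonzero entries of $\theta^*$, a jump that is small relative to $\min_jv_j$, and an interiority condition. We use none of these.

In one dimension, Bacchiocchi et al. (2025) obtain $\tilde O(\sqrt{kT})$ regret for $k$ monotone jumps, with a multiplicative rather than additive cost. The one-dimensional $\sqrt{kT}$ and $T^{2/3}$ lower bounds come from dynamic pricing (Cesa-Bianchi et al., 2019; Kleinberg and Leighton, 2003). The rate $d\sqrt T$ is that of linear bandits (Dani et al., 2008).

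Single-index bandits also have an unknown link (Kang et al., 2025). Dey et al. (2026) obtain $\tilde O(d^2T^{2/3})$ regret for Lipschitz, possibly nonmonotone links, with arms drawn from a known density. Xu and Wang (2026) treat discontinuous demand in contextual pricing, where the action is a scalar. These results do not cover our problem.

Learning a halfspace by line searches in order to find a cheap point on one side of it goes back to Lowd and Meek (2005); see also Nelson et al. (2012) and Paes Leme and Schneider (2020). We also use the principle that a good design amplifies uniform measurement errors by only $\sqrt d$ (Kiefer and Wolfowitz, 1960; Lattimore et al., 2020).

**Conventions** The notation $\tilde O$ hides polylogarithmic factors in $d$, $T$ and, for a subroutine of accuracy $\delta$, in $1/\delta$. It hides no dependence on $v$, $\theta^*$ or $f$.

Let $L=2\log(2dT)$. Let $\mathcal E$ be the event that $|\sum_t(Y_t-\mu(a_t))|\le\sqrt{Ls}$ on every interval of $s$ consecutive rounds, for every $s$. By the Azuma–Hoeffding inequality, $\Pr(\mathcal E^c)\le2T^2e^{-2L}\le1/(dT)$, so $\mathcal E^c$ contributes $O(1)$ regret. All lemmas about subroutines are stated on $\mathcal E$. If a step is undefined, which can happen only outside $\mathcal E$, Learner commits to arm $\mathbf 0$. To analyze a call that the horizon cuts short, we imagine completing it with noiseless feedback.

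## 3 LOWER BOUNDS ON THE REGRET

**Theorem 2.** *There is a universal constant $c_0>0$ such that, for all $d,T\ge1$, all $1\le k\le\infty$ and every algorithm, some instance $(v,\theta^*,f)$ with $f\in\mathcal F_k$ has $\mathcal R_T\ge c_0\Psi(d,k,T)$.*

The main point is the linear dependence on $k$. The hard link is a staircase that approximates a linear function. Learner can place arms at the edge of a step, where small changes of $\theta^*$ are much more visible than in a linear bandit. We therefore bound the total information about $\theta^*$, charging the rounding error and the linear part separately.

The next result explains why we keep one utility direction.

**Proposition 3.** *Let $d$ be divisible by 4 and let $T\le2^{d/4-1}$. If $\mu$ may be the indicator of a union of two halfspaces with nonnegative normals, then every algorithm has $\mathcal R_T\ge T/4$ on some instance.*

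Both proofs are in Appendix C.

## 4 SINGLE-LEVEL CASE

For a set $Q$ of arms and a revenue level $y$, let
$$B_Q(y)=\min\{c(a):a\in Q,\ \mu(a)\ge y\},$$
with $\min\emptyset=\infty$. We say that $x\in Q$ *solves $(Q,y,\delta)$* if
$$\mu(x)\ge y-\delta\qquad\text{and}\qquad c(x)\le B_Q(y)+\delta.$$
This section shows how to find such an arm. Its lemmas are proved in Appendix A.

### 4.1 Sampling Primitives

The procedure $\mathrm{Est}(a,y,\eta)$ pulls $a$ repeatedly. After $s$ pulls with empirical mean $\hat\mu$, it stops if $\sqrt{L/s}\le\eta$ or $\hat\mu+\sqrt{L/s}\le y$. It returns $\max\{\hat\mu,y\}$. The procedure $\mathrm{Test}(a,y,\eta)$ accepts if $\mathrm{Est}(a,y-\eta,\eta/3)\ge y-\eta/2$ and rejects otherwise. All our calls have $\eta\le1$ and $y\le15$.

**Lemma 4.** *$\mathrm{Est}(a,y,\eta)$ returns a value within $\eta$ of $\max\{\mu(a),y\}$. Its regret is $O(L\Gamma/\eta^2)$ for any $\Gamma\ge\max\{\eta,\ \mathrm{OPT}-y+c(a)\}$. $\mathrm{Test}(a,y,\eta)$ accepts if $\mu(a)\ge y$ and rejects if $\mu(a)\le y-\eta$.*

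The regret bound depends on the cost of the arm, which Learner controls, and not on how low its revenue turns out to be.

To *bisect* an interval with a test, regard its left end as rejected and its right end as accepted. Repeatedly test the midpoint, keeping the half whose left end is rejected and whose right end is accepted.

### 4.2 Balance Algorithm

An *$n$-box*, for $1\le n\le d$, is a set $\{l+\sum_{i=1}^na_ib_i:a\in[0,1]^n\}\subseteq Q_0$ with nonnegative edge vectors $b_i$. We work in its parameter cube $[0,1]^n$, on which $u$ and $c$ are affine and nondecreasing. A coordinate is *fractional* if it lies in $(0,1)$.

Balance starts from an arm that already reaches level $y$. On a reference line it finds a place where the link rises sharply. It then measures the utility of any other arm by mixing that arm with points of the line until the mixture sits at this rise.

The arms to be measured come from the next lemma. It is a computable substitute for an optimal design on our polytopes, which can have exponentially many vertices. A *slab* is the set on which an affine function lies in a given closed interval.

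**Lemma 5.** *Let $P\neq\emptyset$ be a cube of dimension at most $n$ intersected with at most $r\ge1$ slabs. Using polynomially many linear programs and one approximate analytic center, one can find $Z\subseteq P$ with $|Z|\le2n+3r+1$ such that every affine function $e$ satisfies*
$$\max_P|e|\le400\,r\sqrt{n+r}\,\max_Z|e|.$$

> **Algorithm 1: Balance$(Q,p,y,\delta)$**
>
> **Input:** an $n$-box $Q$, an arm $p\in Q$ with $\mu(p)\ge y$, and $\delta\in(0,1]$.
>
> Set $\sigma=\delta/6$, $\alpha=\delta/(2d)$, $\kappa=\alpha^2/d$ and $\zeta=\alpha\kappa/2$.
> Set $J=\lceil\log_2\frac1{\alpha\zeta}\rceil$, $\Lambda=400(J+1)\sqrt{n+J+1}$ and $\rho=1/(64\Lambda)$.
>
> 1. **Freeze.** Let $p'=(1-\alpha)p+\alpha\mathbf 1$. Freeze each coordinate $i$ for which $\mathrm{Test}(p'-\alpha^2e_i,y,\sigma)$ rejects. Let $Q'$ be the face on which the frozen coordinates equal 1. Let $q$ be its lowest corner, and let $\bar p=p'\vee q$.
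> 2. **Check the corner.** If all coordinates are frozen, return $q$. If $\mathrm{Test}(q+\alpha e_i,y-5\sigma,\sigma)$ accepts for some unfrozen $i$, return $q+\alpha e_i$.
> 3. **Build a grid.** Let $\ell(t)=q+t(\bar p-q)$. Bisect $[\kappa,1-\kappa]$ with $\mathrm{Test}(\ell(t),y-5\sigma,\sigma)$ to length at most $\zeta$, and let $t_0$ be the left end. Put $m(t)=\min\{t-t_0+\zeta,\ 1-t\}$. Define $t_{i+1}=\min\{t_i+\rho\,m(t_i),\ 1-\kappa\}$ until $t_N=1-\kappa$.
> 4. **Find a rise.** For $\eta=\sigma,\sigma/2,\dots$, compute $\hat h_i=\min\{y,\mathrm{Est}(\ell(t_i),y-5\sigma,\eta)\}$ for all $i$, until some $i$ has $\hat h_{i+1}-\hat h_i\ge3\eta$. Set $\tau=t_i$, $m=m(\tau)$ and $\tau^+=\tau+2\zeta$. The *sharp test* is $\mathrm{Test}(\cdot,y',\eta)$ with $y'=\hat h_{i+1}-\eta$.
> 5. **Weigh.** Set $P=\{a\in Q':c(a)\le c(\bar p)\}$ and $W=1/\alpha$. While $W>m$:
>    - Obtain $Z$ from Lemma 5, and put $\gamma=m/(8W)$.
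>    - For each $a\in Z$, bisect $[\tau-m,\tau+m]$ to length at most $\rho m$, applying the sharp test to $\gamma a+(1-\gamma)\ell(t)$. With $t$ the final left end, put $\tilde u(a)=\tau-(1-\gamma)(t-\tau)/\gamma$.
>    - Find an affine $\hat u$ within $8\rho W$ of $\tilde u$ on $Z$. Intersect $P$ with $\{|\hat u-\tau^+|\le W/4\}$, and then halve $W$.
> 6. Return a cheapest vertex of $P$.

**Lemma 6.** *Balance returns an arm that solves $(Q,y,\delta)$ and has $O(\log(2d/\delta))$ fractional coordinates. If $f\in\mathcal F_k$, its regret is*
$$\tilde O\big(\phi(n)\,(\mathrm{OPT}-y+c(p)+2\delta)/\delta^2\big).$$

### 4.3 Climb Algorithm

Suppose that level $y$ can be reached from an arm $z$ by spending at most $E$ more, but we do not know on which coordinates. Spending $E$ on every coordinate gives a starting arm for Balance, but multiplies the regret by $n$.

Climb avoids this by moving coordinates in blocks, as in group testing. Blocks of size $2^i$ make the extra spending about $2^i$ times too large, and they make the dimension about $2^i$ times smaller.

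> **Algorithm 2: Climb$(Q,z,y,E,\delta)$**
>
> **Input:** an axis-parallel box $Q\subseteq Q_0$ with top corner $h$ and $n\ge1$ nondegenerate sides, an arm $z\in Q$, and $0<\delta\le\min\{1,E\}$.
>
> 1. For each nondegenerate side $j$, let $s_j=\min\{v_j(h_j-z_j),E\}$. Sort these sides by decreasing $s_j$. Put $I=\lceil\log_2n\rceil$ and $\delta'=\delta/(I+3)$.
> 2. For $0\le i\le I$, cut the sorted list into consecutive blocks of size $2^i$, the last possibly shorter. Let $Q^{(i)}$ be the box with base $z$ and one edge $\sum_{j\in G}(s_j/v_j)e_j$ for each block $G$.
> 3. Let $p$ be the common top corner of these boxes. Fail if $\mathrm{Test}(p,y,\delta')$ rejects. Set $y'=y-\delta'$.
> 4. For $i=I,\dots,0$, set $p\leftarrow\mathrm{Balance}(Q^{(i)},p,y',\delta')$ and then $y'\leftarrow y'-\delta'$. Fail if $c(p)>c(z)+4\cdot2^iE$.
> 5. Return $\mathrm{Balance}(Q,p,y',\delta')$.

**Lemma 7.** *Climb has the following properties.*

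1. *Any arm it returns solves $(Q,y,\delta)$ and has $O(\log(2d/\delta))$ fractional coordinates in $Q$.*
2. *It does not fail if some $x'\in Q$ has $x'\ge z$, $\mu(x')\ge y$ and $c(x')\le c(z)+E$.*
3. *If $f\in\mathcal F_k$ and $\mathrm{OPT}-y+c(z)\le E$, its regret is $\tilde O(\phi(n)E/\delta^2)$, whether or not it fails.*

## 5 MULTI-LEVEL CASE

Ladder works in epochs with accuracies $\varepsilon=1,\frac12,\frac14,\dots$. It keeps an estimate $g$ of OPT and a list $S$ of candidate arms. At the start of each epoch, the following invariant holds.

- **(I1)** $g\le\mathrm{OPT}\le g+\varepsilon$.
- **(I2)** Every candidate has gap at most $\varepsilon$, and each cost bin $[i\varepsilon/2,(i+1)\varepsilon/2)$ contains at most one candidate.
- **(I3)** Some candidate, the *witness*, has cost within $\varepsilon$ of $c(a^*)$.

Improving each candidate separately would cost $|S|\phi(d)/\varepsilon$. Ladder instead improves the median candidate and obtains from it an efficient *pivot* $x$. It slides the cheaper candidates below $x$ and the more expensive ones above $x$, and then recurses. Because $x$ is almost a vertex, the two subproblems have almost disjoint sets of free coordinates. This use of nested solutions is familiar from parametric optimization (Gallo et al., 1989).

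In epoch $\varepsilon$, put
$$H=\lceil\log_2(5/\varepsilon)\rceil,\qquad M=48H,\qquad\delta=\varepsilon/M,\qquad\lambda=6\delta,$$
so that $H\lambda=\varepsilon/8$.

> **Algorithm 3: Split$(Q,S')$**
>
> 1. If $S'$ is empty, return. Otherwise let $z\in S'$ have median cost.
> 2. For each integer $|i|\le11M$, let $y_i=g+c(z)+i\delta$ and run $\mathrm{Climb}(Q,z,y_i,12\varepsilon,\delta)$. If it returns an arm $x_i$, add $x_i$ to the *pool* with *score* $y_i-\delta-c(x_i)$.
> 3. Choose $i\in\{-3M+1,\dots,-2M\}$ minimizing $c(x_i)-c(x_{i-1})$. The pivot is $x=x_i$.
> 4. Drop the members of $S'$ whose cost is within $8\varepsilon$ of $c(z)$. Apply $\mathrm{Slide}_{x,\lambda}$ to the remaining cheaper members to form $S^-$, and to the remaining more expensive members to form $S^+$.
> 5. Call $\mathrm{Split}(\{a\in Q:a\le x\},S^-)$ and $\mathrm{Split}(\{a\in Q:a\ge x\},S^+)$.

> **Algorithm 4: Ladder**
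>
> If $T\le d$, always pull $\mathbf 0$. Otherwise set $\varepsilon=1$, $g=0$ and $S=\{\mathbf 0\}$. While $\varepsilon\ge T^{-1/2}$:
>
> 1. Empty the pool and run $\mathrm{Split}(Q_0,S)$ on a copy of $S$. Interrupt it and leave the loop as soon as the sum of $g-Y_t+c(a_t)$ over this epoch exceeds $\varepsilon T$.
> 2. Let $g$ be the largest score. Among the pool arms with score at least $g-\varepsilon/4$, keep one from each occupied cost bin of width $\varepsilon/4$. These form the new $S$.
> 3. Halve $\varepsilon$.
>
> Commit to any arm of $S$.

**Regret Guarantees**

**Theorem 8.** *For every $1\le k\le\infty$ and every instance with $f\in\mathcal F_k$, Ladder has regret $\mathcal R_T=\tilde O(\Psi(d,k,T))$.*

**Remark 9.** With Theorem 2, this shows that Ladder is minimax optimal up to logarithmic factors for all $k$ simultaneously. The case $k=\infty$ includes an increasing generalized linear response with any number of jumps added along the same direction. The case $k=1$ improves the $\tilde O(d^{1.5}\sqrt T)$ bound of Mehta et al. (2023) by a factor of $d$. The computation consists of polynomially many arithmetic operations, linear programs and approximate analytic centers.

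Two lemmas carry the proof.

**Lemma 10.** *Every completed epoch preserves (I1)–(I3).*

**Lemma 11.** *The regret of epoch $\varepsilon$ is $\tilde O\big((\phi(d)+\min\{k,1/\varepsilon\})/\varepsilon\big)$.*

*Proof Sketch (of Theorem 8).* The interruption rule limits the regret of an epoch to about $\varepsilon T$. The minimum of this and the bound of Lemma 11 is $\tilde O(\Psi)$ for every $\varepsilon$, and there are $O(\log T)$ epochs. Appendix B gives the complete proof. □

## 6 DISCUSSION

We have determined, up to logarithmic factors, the minimax regret of thresholded linear bandits with an arbitrary monotone link. Once $k\ge d^2$ and $T\ge d^6$, the rate is the same as in one dimension, so not knowing the utility direction costs only logarithmic factors.

Several questions remain. Our constants and logarithmic factors are large, and we have not analyzed bit complexity. Our guarantees are worst-case, so they do not replace the problem-dependent logarithmic bounds of Mehta et al. (2023). Finally, Proposition 3 relies on one halfspace hiding another. It does not apply to a sum of thresholds with different normals, which would model consumers with different tastes.

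## A Analysis for single-level case

### A.1 Sampling primitives

*Proof (of Lemma 4).* If Est stops by its first rule, then $|\hat\mu-\mu(a)|\le\eta$. If it stops by its second rule, then $\mu(a)\le y$ and it returns $y$. This proves the accuracy claim, and the claims about Test follow.

Let $D=\max\{y-\mu(a),0\}$, so that $\mathrm{gap}(a)\le\Gamma+D$. The number $s$ of pulls is at most $\lceil L/\eta^2\rceil$. If $D>0$, it is also at most $\lceil4L/D^2\rceil$. Using the first bound when $D\le\eta$ and the second when $\eta<D\le15$ gives $sD=O(L/\eta)$. Hence $s(\Gamma+D)=O(L\Gamma/\eta^2)$. □

### A.2 Construction of the design

We use the following result of Awerbuch and Kleinberg (2008). Given linear optimization over a compact set that spans $\mathbb R^r$, polynomially many calls find a basis within the set in which all its points have coordinates in $[-2,2]$.

*Proof (of Lemma 5).* **Normal form.** The claim is trivial if $P$ is a point. Otherwise add one variable for each slab, delete the variables that are constant on $P$, and rescale the others. This gives
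$$P=\{t\in[0,1]^N:At=b\},\qquad N\le n+r,$$
where $A$ has at most $r$ rows, the rows are independent, and every coordinate takes both values 0 and 1 on $P$.

Let $o$ be the analytic center, which maximizes $\sum_i\log(t_i(1-t_i))$ on $P$. Its first-order condition gives
$$\sum_i\Big(\frac{t_i}{o_i}+\frac{1-t_i}{1-o_i}\Big)=2N\qquad(t\in P).$$
We only need the upper bound $3N$, so an approximate center suffices. Reflect coordinates so that $o_i\le1/2$. Then
$$\sum_i(t_i-o_i)^2/o_i\le\sum_i(t_i/o_i+o_i)\le4N\qquad(t\in P).\tag{1}$$

Let $C=[0,1]^N-o$ and $K=AC\cap(-AC)$. The set $K$ is a neighborhood of the origin. Apply the quoted result to $K$ and change the basis of the rows of $A$ accordingly. Now all points of $K$ have coordinates in $[-2,2]$, and there are $\ell_s^\pm\in C$ with $A\ell_s^\pm=\pm e_s$.

For each column $A_i$ we have $A_i/2\in K$. Indeed, $e_i/2\in C$, and $t-o-e_i/2\in C$ for any $t\in P$ with $t_i=1$. Also $\sum_i\pm o_iA_i\in K$ for every choice of signs. Therefore
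$$\|A_i\|_1\le4r,\qquad\sum_io_i\|A_i\|_1\le2r.$$

**The design.** Sort the coordinates by decreasing $o_i$. Cut them into consecutive blocks $G$, closing a block as soon as $\sum_{i\in G}\|A_i\|_1\ge r$. Each such sum is at most $5r$. The largest $o_i$ in a block is at most the smallest in the preceding block, so
$$\sum_G\max_{i\in G}o_i\le\frac12+\frac1r\sum_io_i\|A_i\|_1\le\frac52.\tag{2}$$

For each $G$, take $|G|$ columns of a Sylvester–Hadamard matrix whose order lies in $[|G|,2|G|)$. Each row defines the set $U\subseteq G$ of its positive entries, and the first row gives $U=G$. For $\xi=\frac12\mathbf 1_U\in C$, define
$$\xi'=\frac{\xi+\sum_s|(A\xi)_s|\,\ell_s^{-\operatorname{sign}(A\xi)_s}}{1+\|A\xi\|_1}.$$
This is a convex combination of points of $C$, and $A\xi'=0$. Hence $o+\xi'\in P$. Let $Z$ consist of $o$, the points $o+(\ell_s^++\ell_s^-)/2$, and all points $o+\xi'$. Then $|Z|\le1+r+2N$.

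**The bound.** Suppose that $|e|\le1$ on $Z$, and write $e(t)=e(o)+\langle w,t-o\rangle$. Adding multiples of rows of $A$ to $w$ does not change $e$ on $P$, so we may assume that $\langle w,\ell_s^+\rangle=0$ for every $s$.

The midpoints in $Z$ give $|\langle w,\ell_s^-\rangle|\le4$. Since $|\langle w,\xi'\rangle|\le2$ and $\|A\xi\|_1\le5r/2$,
$$|\langle w,\xi\rangle|\le2+6\|A\xi\|_1\le17r.$$
Each Hadamard row $2\mathbf 1_U-\mathbf 1_G$ thus has inner product at most $102r$ in absolute value with $w$. Orthogonality of the columns gives $\sum_{i\in G}w_i^2\le(102r)^2$.

By (2), $\sum_io_iw_i^2\le\frac52(102r)^2$. Cauchy–Schwarz and (1) now give $|e|\le1+102r\sqrt{10N}\le400r\sqrt N$ on $P$. □

### A.3 Analysis for Balance

*Proof (of Lemma 6).* **Steps 1 and 2.** The set $\{a\in Q:\mu(a)\ge y\}$ is convex, is upward closed, and contains $p$. We have
$$p'-\alpha^2e_i=(1-\alpha)p+\alpha(\mathbf 1-\alpha e_i).$$
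If $i$ is frozen, this point lies outside the set, and hence so does $\mathbf 1-\alpha e_i$. Every point of the set therefore has $a_i>1-\alpha$. Raising all coordinates by at most $\alpha$ costs at most $\alpha d=\delta/2$, so
$$B_{Q'}(y)\le B_Q(y)+\delta/2,\qquad c(\bar p)\le c(p)+\delta/2.\tag{3}$$
An arm returned in Step 2 has revenue at least $y-\delta$, cost at most $c(q)+\delta/2\le B_Q(y)+\delta$, and at most one fractional coordinate.

Suppose that Step 2 does not return. Then $\mu(q)<y\le\mu(\bar p)$. Rescale $u$ affinely, and reparametrize $f$ accordingly, so that $u(q)=0$ and $u(\bar p)=1$. Then $u(\ell(t))=t$.

Let $w_i\ge0$ be the coefficients of $u$ on the unfrozen coordinates. Since $\sum_iw_i\bar p_i=1$ and $\bar p_i\in[\alpha,1]$, we have $0\le u\le1/\alpha$ on $Q'$, and some $w_i$ is at least $1/d$. The two tests made for that coordinate give
$$f(\kappa)\le f(\alpha w_i)<y-5\sigma,\qquad f(1-\kappa)\ge\mu(\bar p-\alpha^2e_i)>y-\sigma.\tag{4}$$

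**Step 3.** By (4) and Lemma 4, the bisection ends with
$$f(t_0)<y-5\sigma,\qquad f(t_0+\zeta)>y-\delta.\tag{5}$$
For $t\in[t_0,1-\kappa]$, we have $m(t)\ge\zeta$ and $[t-m(t),t+m(t)]\subseteq[0,1]$. Every grid step except the last multiplies $t-t_0+\zeta$ by $1+\rho$ or multiplies $1-t$ by $1-\rho$. Hence $N=O(\rho^{-1}\log(1/\zeta))=\tilde O(\sqrt n)$.

**Step 4.** Let $h_i$ be $f(t_i)$ clipped to $[y-5\sigma,y]$, so that $|\hat h_i-h_i|\le\eta$. By (4) and (5), $h_N-h_0\ge4\sigma$. At most $\min\{k,N\}$ increments are nonzero, so one of them is at least $4\sigma/\min\{k,N\}$. The loop has stopped once $5\eta$ is at most this value. Its final accuracy therefore satisfies
$$\eta\ge\frac{2\sigma}{5\min\{k,N\}}.\tag{6}$$

For the chosen $i$, we have $h_i\le y'-\eta<y'\le h_{i+1}$. In particular, $h_i<y$ and $h_{i+1}>y-5\sigma$, so $f(t_i)\le h_i$ and $f(t_{i+1})\ge h_{i+1}$. It follows that $f(\tau)<y$ and $y'-\eta\ge y-5\sigma$. It also follows that the sharp test rejects whenever $u\le\tau$ and accepts whenever $u\ge\tau+\rho m$.

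**A target arm.** Let $z$ attain $B_{Q'}(y)$. Then $u(z)>\tau$ and $c(z)\le c(\bar p)$. The arm $(1-\alpha)z+\alpha\bar p$ has utility at least $\tau+\alpha\kappa=\tau^+$. Moving it toward $q$ gives an arm $z^\circ\in Q'$ with
$$u(z^\circ)=\tau^+,\qquad c(z^\circ)\le\min\{c(\bar p),\ B_Q(y)+\delta\},\tag{7}$$
where we used (3).

**Step 5.** We show by induction that $z^\circ\in P$ and that $|u-\tau^+|\le W$ on $P$. This holds initially.

Suppose that $W>m$, and let $a\in Z$. Then $|u(a)-\tau|\le W+2\zeta\le3W$ and $\gamma\le1/8$. The tested mixture has utility $\tau+\psi(t)$, where
$$\psi(t)=\gamma(u(a)-\tau)+(1-\gamma)(t-\tau).$$
We have $\psi(\tau-m)\le-m/2$ and $\psi(\tau+m)\ge m/2$. Throughout the bisection, $\psi<\rho m$ at the left end and $\psi>0$ at the right end. The final left end thus has $|\psi(t)|\le\rho m$, which gives
$$|\tilde u(a)-u(a)|\le\rho m/\gamma=8\rho W.$$
So $\hat u$ exists, and $|\hat u-u|\le16\rho W$ on $Z$.

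Since $m\ge\zeta$, there are at most $J$ iterations, and $P$ is always defined by at most $J+1$ slabs. Lemma 5 gives $|\hat u-u|\le16\rho\Lambda W=W/4$ on $P$. The update therefore retains $z^\circ$ and leaves only arms with $|u-\tau^+|\le W/2$.

**The output.** The returned vertex $x$ has $c(x)\le c(z^\circ)$ and $u(x)\ge\tau+2\zeta-m\ge t_0+\zeta$. By (5) and (7), it solves $(Q,y,\delta)$. A vertex of a cube cut by $J+1$ slabs has at most $J+1$ fractional coordinates.

**Regret.** There are $\tilde O(n)$ calls to Est. Each uses an arm of cost at most $c(p)+\delta$ and a level of at least $y-\delta$. By (6), each accuracy is at least $\delta/\tilde O(\min\{k,\sqrt n\})$. Apply Lemma 4 with $\Gamma=\mathrm{OPT}-y+c(p)+2\delta$, which is at least $2\delta$ because $\mu(p)\ge y$. □

### A.4 Analysis for Climb

*Proof (of Lemma 7).* The boxes are nested: $Q^{(I)}\subseteq\dots\subseteq Q^{(0)}\subseteq Q$. By induction, $\mu(p)\ge y'$ at every call to Balance. The total loss in level is $(I+3)\delta'=\delta$, and $B_Q(y')\le B_Q(y)$. Part 1 follows from Lemma 6.

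For part 2, the increments $\xi_j=v_j(x'_j-z_j)$ satisfy $0\le\xi_j\le s_j$ and $\sum_j\xi_j\le E$. In particular, the initial $p$ dominates $x'$, so the first test accepts.

Choose a vertex of this polytope of increments that maximizes utility. At most one of its coordinates lies strictly between its bounds, so its support $U$ has $\sum_{j\in U}s_j\le2E$. Filling every block of $Q^{(i)}$ that meets $U$ gives an arm with revenue at least $y$. Its cost exceeds $c(z)$ by at most
$$2^i\sum_{G\cap U\ne\emptyset}\max_Gs\ \le\ 2^i\Big(\sum_G\big(\max_Gs-\min_Gs\big)+\sum_{j\in U}s_j\Big)\ \le\ 3\cdot2^iE.$$
Here the first sum in parentheses is at most $E$ because the $s_j$ are sorted. By Lemma 6, the check in Step 4 passes.

For part 3, the first test uses an arm of cost at most $c(z)+nE$, so its regret is $\tilde O(nE/\delta^2)$. The call on $Q^{(i)}$ has dimension $\lceil n/2^i\rceil\le\min\{n,2n/2^i\}$. The checks ensure that its starting arm costs at most $c(z)+8\cdot2^iE$. By Lemma 6, its regret is $\tilde O(\phi(n)E/\delta^2)$. The final call obeys the same bound. □

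## B Analysis for multi-level case

### B.1 Preliminaries

The invariant holds for $\varepsilon=1$, because $\mathrm{OPT}\in[0,1]$ and $c(a^*)\le1$. Assume that it holds at the start of epoch $\varepsilon$.

Every candidate $z$ has
$$c(z)\in[\mu(z)-\mathrm{OPT},\ \mu(z)-\mathrm{OPT}+\varepsilon].$$
Each value of $f$ thus accounts for at most three cost bins, and all candidate costs are at most $1+\varepsilon$. Hence
$$|S|\le\min\{3(k+1),\ 5/\varepsilon\}.\tag{8}$$

A *node* is a call to Split with a nonempty list. Each node drops its median and passes at most half of its list to either child. There are therefore at most $|S|$ nodes, each of depth at most $H$.

### B.2 Correctness analysis

*Proof (of Lemma 10).* **Pivots and slides.** We show by induction on depth that each candidate at a node lies in that node's box, has lost no revenue, and has gained between $0$ and $\lambda$ in cost per slide. In particular, its gap is at most $\varepsilon+H\lambda\le2\varepsilon$.

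Consider a node with box $Q$ and median $z$. Then $\mu(z)\ge g+c(z)-2\varepsilon$. For $-3M\le i\le-2M$ we thus have $y_i\le\mu(z)$, and Lemma 7 with $x'=z$ shows that $x_i$ exists. Using $c(x_i)\ge\mu(x_i)-\mathrm{OPT}$ for the lower bound, we get
$$c(z)-4\varepsilon-\delta\le c(x_i)\le c(z)+\delta.\tag{9}$$

The $M$ differences in Step 3 therefore sum to at most $5\varepsilon$, and the chosen one is at most $5\delta$. Let $x=x_i$ be the pivot. Any $a\in Q$ with $u(a)\ge u(x)$ has $\mu(a)\ge y_i-\delta=y_{i-1}$. Hence
$$c(a)\ge B_Q(y_{i-1})\ge c(x_{i-1})-\delta\ge c(x)-6\delta.$$
So $x$ is $\lambda$-efficient in $Q$, and by Proposition 1 sliding loses no revenue.

By (9), an arm of cost less than $c(z)-6\varepsilon$ slides to an arm cheaper than $x$, which must lie below $x$. An arm of cost greater than $c(z)+6\varepsilon$ slides to an arm more expensive than $x$, which must lie above $x$. This completes the induction. It also shows that the box of every node has a nondegenerate side.

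**Following the optimum.** Follow the witness down the recursion. In the analysis, apply the same slides to $a^*$. Write $\tilde z$ and $\tilde a$ for the two current arms. Each gains at most $\varepsilon/8$ in cost, so both $c(\tilde a)$ and $c(a^*)$ stay within $2\varepsilon$ of $c(\tilde z)$.

Whenever $\tilde z$ is passed to a child, its cost differs from $c(z)$ by more than $8\varepsilon$. Then $c(\tilde a)$ differs from $c(z)$ by more than $6\varepsilon$ in the same direction, and $\tilde a$ slides into the same child.

At the node where the witness is dropped, we therefore have $\tilde a\in Q$ and
$$\mu(\tilde a)\ge\mu(a^*),\qquad c(\tilde a)\le c(a^*)+\varepsilon/8.$$
Moreover, both $c(\tilde a)$ and $c(a^*)$ are within $10\varepsilon$ of $c(z)$. Since $\mu(a^*)=\mathrm{OPT}+c(a^*)$, (I1) gives an index $|i|\le11M$ with $\mu(a^*)-\delta<y_i\le\mu(a^*)$.

The arm $z$ is $2\varepsilon$-efficient. By Proposition 1, the larger of the two comparable arms $z$ and $\mathrm{Slide}_{z,2\varepsilon}(\tilde a)$ has revenue at least $y_i$ and cost at most $c(z)+12\varepsilon$. By Lemma 7, Climb returns an arm $x_i$, and
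$$\mu(x_i)\ge\mu(a^*)-2\delta,\qquad c(x_i)\le c(a^*)+\varepsilon/8+\delta.$$
Its score is at least $\mathrm{OPT}-\varepsilon/8-3\delta\ge\mathrm{OPT}-\varepsilon/4$. Optimality of $a^*$ gives $c(x_i)\ge c(a^*)-2\delta$, so $|c(x_i)-c(a^*)|\le\varepsilon/4$.

**The new list.** Every score is at most the expected reward of its arm. The new $g$ thus lies in $[\mathrm{OPT}-\varepsilon/4,\mathrm{OPT}]$, and every retained arm has gap at most $\varepsilon/2$. The arm $x_i$ passes the score filter, and the representative of its bin has cost within $\varepsilon/2$ of $c(a^*)$. These statements give (I1)–(I3) for $\varepsilon/2$. □

### B.3 Complete regret analysis

*Proof (of Lemma 11).* Every call to Climb has $\mathrm{OPT}-y_i+c(z)\le12\varepsilon$, and $M=\tilde O(1)$. By Lemma 7, a node whose box $Q$ has $n_Q$ nondegenerate sides incurs regret $\tilde O(\phi(n_Q)/\varepsilon)$.

Call a side of $Q$ *intact* if it equals the corresponding side of $Q_0$, and let $i_Q$ count these sides. A side that is intact at a node is intact in at most one child. Hence $\sum_Qi_Q\le d$ at each depth, and so $\sum_Q\phi(i_Q)\le\phi(d)$ at each depth.

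A nondegenerate side that is not intact was fractional in the pivot of an ancestor. By Lemma 7, $n_Q\le i_Q+F$ with $F=O(H\log(2d/\delta))=\tilde O(1)$. Since $\phi(i+F)\le4\phi(i)+4F^2$,
$$\sum_Q\phi(n_Q)\le4(H+1)\phi(d)+4F^2|S|.$$
The lemma follows from (8). □

*Proof (of Theorem 8).* If $T\le d$, the regret is at most $T=\Psi$. Assume that $T>d$, and work on $\mathcal E$.

Let $R_\varepsilon$ be the regret of epoch $\varepsilon$, and let $D_\varepsilon$ be the final value of the sum monitored in that epoch. By (I1),
$$D_\varepsilon-\sqrt{LT}\le R_\varepsilon\le D_\varepsilon+\varepsilon T+\sqrt{LT}.$$
The interruption rule gives $D_\varepsilon\le\varepsilon T+d+1$. Together with Lemma 11, this yields
$$R_\varepsilon=\tilde O\Big(\min\Big\{\varepsilon T,\ \frac{\phi(d)}\varepsilon+\frac{\min\{k,1/\varepsilon\}}\varepsilon\Big\}+\sqrt T+d\Big).$$
We have $\varepsilon T\le T$, and
$$\min\{\varepsilon T,\phi(d)/\varepsilon\}\le\sqrt{\phi(d)T},\qquad\min\{\varepsilon T,\,k/\varepsilon,\,1/\varepsilon^2\}\le\min\{\sqrt{kT},T^{2/3}\}.$$
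Also $\sqrt T+d\le2\sqrt{dT}\le2\Psi$. Each of the $O(\log T)$ epochs therefore has regret $\tilde O(\Psi)$.

By (I2), the final commitment costs at most $\varepsilon T$. If the loop ended normally, this is at most $\sqrt T$. If it was interrupted, then $\varepsilon T<D_\varepsilon\le R_\varepsilon+\sqrt{LT}$. □

## C Lower bounds

We use Pinsker's inequality, the chain rule for KL divergence, and the bound $\mathrm{kl}(p,q)\le6(p-q)^2$ for Bernoulli distributions with $q\in[\frac14,\frac34]$. Constructions (a) and (c) below are standard hidden-alternative arguments. Construction (c) follows Kleinberg and Leighton (2003) and Cesa-Bianchi et al. (2019).

### C.1 Minimax lower bound

*Proof (of Theorem 2).* **(a) One jump forces $\Omega(\min\{T,\sqrt{dT}\})$.** Let $\beta=\frac14\min\{1,\sqrt{d/T}\}$ and $v=\frac\beta2\mathbf 1$. In model 0, $\mu\equiv\frac12$. In model $j\in\{1,\dots,d\}$, $\mu(a)=\frac12+\beta\,\mathbf 1[a_j\ge1]$. Let $N_j$ count the rounds with $a_{t,j}=1$.

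If $\sum_j\mathsf E_0N_j\ge T/4$, the regret in model 0 is at least $\beta T/8$. Otherwise some $j$ has $\mathsf E_0N_j\le T/(4d)$. The divergence between the transcripts of models 0 and $j$ is then at most $6\beta^2T/(4d)\le1/8$, so $\mathsf E_jN_j\le T/2$. In model $j$, every arm with $a_j<1$ has gap at least $\beta/2$. The regret there is at least $\beta T/4$.

**(b) The term $\min\{k,\sqrt d\}\sqrt{dT}$.** Let $m=\min\{k,\lfloor\sqrt d\rfloor\}$. By (a), we may assume that $m\ge16$. Put
$$\beta=\tfrac1{40}\min\{1,m\sqrt{d/T}\},\qquad v=\tfrac\beta{2d}\mathbf 1,\qquad f(u)=\tfrac12+\tfrac\beta m\min\{\lfloor mu/d\rfloor,m\}.$$
Draw $\theta$ uniformly from $\{0,1\}^d$. By conditioning on its random seed, we may assume that Learner is deterministic.

For $w\in[0,1]^d$, let $\bar\mu_w(a)=\frac12+\frac\beta d\langle w,a\rangle$. Then $0\le\bar\mu_\theta-\mu\le\beta/m$. Comparison with the arm $a=\theta$ gives
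$$\mathrm{gap}(a)\ge\frac\beta{2d}\|a-\theta\|_1-\frac\beta m.\tag{10}$$

We bound the mutual information by the redundancy of a sequential predictor, in the manner of Yang and Barron (1999). Let $\mathcal L_t(w)$ be the negative log-likelihood of $Y_t$ under the mean $\bar\mu_w(a_t)$. It is convex on $[0,1]^d$, with gradient norm at most $4\beta/\sqrt d$.

Online gradient descent has regret at most $\sqrt T$ times the diameter times the gradient bound (Zinkevich, 2003). Its iterates $w_t$ depend only on the past and satisfy, for every outcome sequence,
$$\sum_t\big(\mathcal L_t(w_t)-\mathcal L_t(\theta)\big)\le4\beta\sqrt T.$$

Let $\mathbb P_\theta$ be the true law of $Y=(Y_1,\dots,Y_T)$. Let $\mathbb Q$ be the law under which $Y_t$ has conditional mean $\bar\mu_{w_t}(a_t)$. It does not depend on $\theta$. Inserting the likelihood under $\bar\mu_\theta$ gives
$$\begin{aligned}\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)&=\mathsf E_\theta\sum_t\mathrm{kl}\big(\mu(a_t),\bar\mu_\theta(a_t)\big)+\mathsf E_\theta\sum_t\big(\mathcal L_t(w_t)-\mathcal L_t(\theta)\big)\\&\le\frac{6T\beta^2}{m^2}+4\beta\sqrt T\ \le\ \frac{6d}{1600}+\frac{m\sqrt d}{10}\ \le\ \frac d8.\end{aligned}$$
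Thus $I(\theta;Y)\le d/8$. The bits of $\theta$ are independent, so $\sum_jI(\theta_j;Y)\le d/8$.

If $\theta_j$ were independent of $Y$, the mean of $|a_{t,j}-\theta_j|$ would be $\frac12$. Pinsker's inequality therefore gives
$$\mathsf E|a_{t,j}-\theta_j|\ge\tfrac12-\sqrt{I(\theta_j;Y)/2}.$$
By concavity, $\mathsf E\|a_t-\theta\|_1\ge d/4$. By (10), the regret averaged over $\theta$ is at least
$$\beta T/16=\tfrac1{640}\min\{T,\ m\sqrt{dT}\}.$$

**(c) The term $\min\{\sqrt{kT},T^{2/3}\}$.** Let $m=\min\{k,\lfloor T^{1/3}\rfloor\}$. By (a), we may assume that $m\ge4$. Take $\theta^*=e_1$, $v=\mathbf 1$ and $\beta=\frac18\sqrt{m/T}$, so that $m\beta\le\frac18$. For $1\le j\le m$, let $I_j=[(j-1)\beta,j\beta)$, and define
$$f_0(u)=\tfrac12+\beta\min\{\lfloor u/\beta\rfloor,m\},\qquad f_j=f_0+\beta\,\mathbf 1_{I_j}.$$
These links belong to $\mathcal F_k$. Let $N_j$ count the rounds with $a_{t,1}\in I_j$.

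Some $j$ has $\mathsf E_0N_j\le T/m$. The divergence between models 0 and $j$ is at most $6\beta^2T/m\le1/8$, so $\mathsf E_jN_j\le T/2$. In model $j$, every arm with $a_1\notin I_j$ has gap at least $\beta$. The regret is at least $\beta T/2=\sqrt{mT}/16$.

The largest of the three bounds is $\Omega(\Psi(d,k,T))$. □

### C.2 Unions of two halfspaces

*Proof (of Proposition 3).* Let $v=\frac2d\mathbf 1$, and let $U$ be a uniformly random set of $d/4$ coordinates. Let $\mu$ be the indicator of $H_1\cup H_2$, where
$$H_1=\Big\{a:\sum_ja_j\ge d/2\Big\},\qquad H_2=\Big\{a:\sum_{j\in U}a_j\ge d/4\Big\}.$$
The arm $\mathbf 1_U$ has reward $\frac12$. Every arm outside $H_2\setminus H_1$ has reward at most 0.

Fix Learner's random seed, and consider its $T$ pulls when the revenue is the indicator of $H_1$ alone. An arm outside $H_1$ has fewer than $d/2$ coordinates equal to 1, so it lies in $H_2$ with probability at most $2^{-d/4}$. With probability at least $1-T2^{-d/4}\ge\frac12$, none of these pulls lies in $H_2\setminus H_1$. In that case the run on $\mu$ is identical and has regret at least $T/2$. □
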